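\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}~~}

\begin{document}
\title{The exact range of the von Bahr-Esseen inequality for extended independent random vectors under sub-linear expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The von Bahr-Esseen inequality is a basic tool of probability limit theory. We determine the exponents for which it holds for centered, extended independent random vectors under sub-linear expectations. The vectors take values in finite-dimensional subspaces of a real Banach space $B$ and have finite moments of all orders, while the constant may depend only on $B$ and the exponent. For $1<p\le2$, the inequality holds if and only if $B$ admits a separating polynomial of degree less than $2p/(p-1)$. For $p=2$ it therefore characterizes Hilbert spaces up to isomorphism. For infinite-dimensional $L_q$ spaces and Schatten classes we find the exact order of the best constant for $n$ summands, for every $p>1$. When $q=4,6,\ldots$, this order changes at $p=q/(q-2)$ and at $p=q/2$; in $L_4$ with $p=2$ it is $\sqrt{\log n}$. As an application, we characterize the spaces in which arrays of such vectors obey the Marcinkiewicz-Zygmund law of large numbers in $p$-th mean.
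\end{abstract}

\section{Introduction}

Many limit theorems for partial sums $S_n=X_1+\cdots+X_n$ rest on a moment inequality. For independent random variables with mean zero and $1\le p\le2$, the inequality of von Bahr and Esseen (1965) states that
\begin{equation}
E|S_n|^p\le C_p\sum_{i=1}^nE|X_i|^p.\label{I1}
\end{equation}
It remains true for martingale differences (Chatterji, 1969), for negatively associated random variables (Shao, 2000) and for pairwise independent random variables (Chen et al., 2014). For random vectors, the admissible exponents depend on the norm. Under independence, \eqref{I1} characterizes Banach spaces of type $p$ (Hoffmann-J{\o}rgensen and Pisier, 1976). For martingale differences, it characterizes spaces with an equivalent $p$-uniformly smooth norm (Pisier, 1975). In $L_q$ with $1<q<\infty$, both conditions read $p\le\min(q,2)$.

We study the same question under model uncertainty, in the framework of Peng (2010). Let $C_{l,Lip}$ denote the class of functions on a normed space satisfying $|f(x)-f(y)|\le C(1+\|x\|^m+\|y\|^m)\|x-y\|$ for some $C$ and $m$. Let $\mathcal H$ be a linear space of real functions on a set $\Omega$ such that $f(\xi_1,\ldots,\xi_k)\in\mathcal H$ whenever $\xi_j\in\mathcal H$ and $f\in C_{l,Lip}(\R^k)$.

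\head{Definition 1.1.}{\it A sub-linear expectation is a map $\hE:\mathcal H\to\R$ which is monotone, preserves constants, and is sub-additive and positively homogeneous.}

\medskip
Since $\hE$ is real-valued, the elements of $\mathcal H$ have finite moments of all orders. Let $B\ne\{0\}$ be a real Banach space. A {\it random vector} in $B$ is a finite sum $X=\sum_j\xi_jx_j$ with $\xi_j\in\mathcal H$ and $x_j\in B$. It is {\it centered} if $\hE[x^*(X)]=0$ for all $x^*\in B^*$, and {\it simple} if it takes finitely many values. Random vectors $X_i$ are {\it identically distributed} if $\hE[f(X_i)]$ does not depend on $i$ for any $f\in C_{l,Lip}(B)$.

Peng's independence depends on the order of the variables. The following weaker notion does not. It was introduced for real variables by Chen et al. (2013) and Zhang (2022), and for a linear expectation it is ordinary independence.

\head{Definition 1.2.}{\it Random vectors $X_1,\ldots,X_n$ are extended independent if
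$$\hE\Big[\prod_{i=1}^nf_i(X_i)\Big]=\prod_{i=1}^n\hE[f_i(X_i)]\quad\text{for all non-negative }f_i\in C_{l,Lip}(B).$$}

For real variables, Zhang (2022) also defined extended negative dependence (END). It requires only an inequality, with a dominating constant $K$, for monotone $f_i$. For centered END variables and the upper capacity $\mathbb V$ of $\hE$, he proved
$$\mathbb V(|S_n|>x)\le Cx^{-p}\sum_{i=1}^n\hE[|X_i|^p]$$
with $p=2$. Wu and Wang (2023) obtained this bound for all $1<p\le2$, and applied it to the law of large numbers and to complete convergence. They raised the question of the moment form \eqref{I1}. They also observed that the method of Chen et al. (2014) for passing from $p=2$ to $p<2$ is unavailable under sub-linear expectations.

We ask for which exponents the moment form holds for extended independent vectors, with a constant that does not depend on the dimension of their range. Let $\Gamma_p(B,n)$ be the least constant such that
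\begin{equation}
\hE[\|S_n\|^p]\le\Gamma_p(B,n)\sum_{i=1}^n\hE[\|X_i\|^p]\label{I2}
\end{equation}
for all centered, extended independent $X_1,\ldots,X_n$ in $B$, on all sub-linear expectation spaces. Let $\Gamma^0_p(B,n)$ be the least constant when the $X_i$ are also simple and identically distributed. Clearly $\Gamma_p^0(B,n)\le\Gamma_p(B,n)\le n^{p-1}$. The answer involves a notion going back to Kurzweil (1954); see Gonzalo and Jaramillo (1997) for a survey.

\head{Definition 1.3.}{\it A polynomial on $B$ is a finite sum $P=\sum_kP_k$, where $P_k(x)=A_k(x,\ldots,x)$ for a bounded $k$-linear form $A_k$. It is separating if $P(0)=0$ and $P\ge1$ on the unit sphere. We write $d(B)$ for the least degree of a separating polynomial, and $d(B)=\infty$ if there is none.}

\medskip
We prove that for $1<p\le2$ the constants $\Gamma_p(B,n)$ are bounded exactly when $d(B)<2p/(p-1)$. For $L_q$ spaces we find their order of growth for all $p>1$.

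There are two difficulties. Truncation destroys centering, and the exponential of a norm does not factorize. We therefore do not truncate. Instead we expand a test function of $S_n$ into multilinear terms, which have mean zero, and remainders. The remainders are summable if the test function is entire of order $p/(p-1)$ and bounded on $B$, with suitable uniformity. For the converse, a duality argument turns \eqref{I2} into a polynomial in $z^{d(B)}$ with similar bounds. Such a polynomial is controlled on $d(B)$ rays at once, and the Phragm\'en-Lindel\"of principle produces the critical order $d(B)/2$.

Throughout, $p'=p/(p-1)$ and $x_+=\max(x,0)$. The letters $c$ and $C$ denote positive constants which depend only on $B$ and the exponents, and $a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$. The symbol $E$ denotes a classical expectation. Unless stated otherwise, $\epsilon_i$ are independent symmetric signs.

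\section{Main results}

We first give the exact range of the von Bahr-Esseen inequality in an arbitrary Banach space.

\head{Theorem 2.1.}{\it Let $1<p\le2$. Then $\sup_n\Gamma_p(B,n)<\infty$ if and only if
$$d(B)<\frac{2p}{p-1}.$$
If this condition fails, then $\Gamma_p^0(B,n)\to\infty$. In particular, $\sup_n\Gamma_2(B,n)<\infty$ if and only if $B$ is isomorphic to a Hilbert space.}

\medskip
The next result describes the constants beyond this range, including exponents $p>2$. For $d\ge4$, $p>1$ and $n\ge2$, put $p_d=d/(d-2)$ and
$$\gamma_{p,d}(n)=\begin{cases}
1,&1<p<p_d,\\
(\log n)^{1-p/d},&p=p_d,\\
n^{(1-p/d)(p/p_d-1)},&p_d<p\le d/2,\\
n^{p/2-1},&p>d/2.
\end{cases}$$

\head{Theorem 2.2.}{\it Let $p>1$ and $n\ge2$.

\noindent(i) If $B$ has a homogeneous separating polynomial of degree $d\ge4$, then $\Gamma_p(B,n)\le C\gamma_{p,d}(n)$.

\noindent(ii) If $4\le d=d(B)<\infty$, then $\Gamma_p^0(B,n)\ge c\gamma_{p,d}(n)$.

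\noindent(iii) If $d(B)=\infty$, then $\Gamma_p^0(B,n)\ge n^{p-1}/8$.}

\head{Corollary 2.1.}{\it Let $B$ be an infinite-dimensional $L_q$ space or Schatten $q$-class, where $1\le q\le\infty$. For every $p>1$,
$$\Gamma_p(B,n)\asymp\begin{cases}
n^{(p/2-1)_+},&q=2,\\
\gamma_{p,q}(n),&q=4,6,8,\ldots,\\
n^{p-1},&\text{for all other }q.
\end{cases}$$}

\head{Remark 2.1.}Thus the von Bahr-Esseen inequality holds in $L_4$ exactly for $p<2$, in $L_6$ exactly for $p<3/2$, and in $L_3$ for no $p>1$. Under classical independence it holds in all three spaces for $1<p\le2$. At the endpoint in $L_4$ we have $\Gamma_2(L_4,n)\asymp\sqrt{\log n}$. For $p>2$, the Marcinkiewicz-Zygmund bound $\Gamma_p(L_q,n)=O(n^{p/2-1})$ holds exactly when $q$ is an even integer and $q\le2p$.

\head{Remark 2.2.}The closest earlier positive result is the inequality of Pisier (2000) for $q$-orthogonal sums in commutative and non-commutative $L_q$, with $q$ even. See also Gressman et al. (2024) and J. Zhang (2023) on superorthogonality. Those results estimate a moment which is itself a polynomial of the sum, and the thresholds $q/(q-2)$ and $q/2$ do not occur there. Under the stronger assumption of Peng's independence, Gu and Zhang (2026) obtained Rosenthal inequalities for the Euclidean norm. We note that (i) and (ii) match when a separating polynomial of least degree can be chosen homogeneous. For other spaces with $d=d(B)<\infty$, we do not determine the order of $\Gamma_p(B,n)$ when $p\ge p_d$.

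\medskip
As an application, we obtain a Marcinkiewicz-Zygmund type law of large numbers together with its converse. The rows of an array may be defined on different spaces.

\head{Theorem 2.3.}{\it Let $1<p<2$. Then $d(B)<2p/(p-1)$ if and only if
$$\frac1n\hE\Big[\Big\|\sum_{i=1}^nX_{ni}\Big\|^p\Big]\to0$$
for every array $\{X_{ni},1\le i\le n,n\ge1\}$ of centered, rowwise extended independent random vectors in $B$ with $\lim_{a\to\infty}\sup_{n,i}\hE[(\|X_{ni}\|^p-a)_+]=0$.}

\section{Some lemmas}

In the first two lemmas, $X_1,\ldots,X_n$ are centered and extended independent, and $\bE$ is a linear functional on $\mathcal H$ with $\bE\le\hE$. Such a functional is monotone and preserves constants.

\head{Lemma 3.1.}For every non-empty $I\subset\{1,\ldots,n\}$ and every $|I|$-linear form $A$ on $B$, we have $\bE[A((X_i)_{i\in I})]=0$.

\head{Proof.}The ranges are finite-dimensional, so it suffices to show $\bE[\prod_{i\in I}\xi_i]=0$ for $\xi_i=x_i^*(X_i)$. We use induction on $k=|I|$. Note that $0\le(1+u)_+-(1+u)\le|u|^{k+1}$ and that all moments are finite. Hence, as $t\downarrow0$,
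\begin{align*}
1+t^k\bE\Big[\prod_{i\in I}\xi_i\Big]+O(t^{k+1})&=\bE\Big[\prod_{i\in I}(1+t\xi_i)_+\Big]\\
&\le\prod_{i\in I}\hE[(1+t\xi_i)_+]=1+O(t^{k+1}).
\end{align*}
So $\bE[\prod_{i\in I}\xi_i]\le0$. Changing the sign of one $\xi_i$ gives equality. $\Box$

\medskip
For $h\in B$, let $T_hf(x)=f(x+h)$, let $D_h$ be the directional derivative, and put
\begin{equation}
R_h=\mathrm{Id}+D_h-T_h=\int_0^1(\mathrm{Id}-T_{uh})D_h\,du=-\int_0^1(1-u)T_{uh}D_h^2\,du.\label{L1}
\end{equation}
Write $\|D^k\Phi\|_\infty$ for the supremum over $B$ of the norm of the $k$-linear form $D^k\Phi(x)$, and put $w(t)=\min(t,t^2)$. The next lemma is an operator form of the product $\prod_j(1+itX_j)$ used by McLeish (1974).

\head{Lemma 3.2.}Let $\Phi:B\to\R$ have bounded derivatives of all orders, with $\Phi(0)=0$ and $\|D^k\Phi\|_\infty\le\kappa_k^k$ for $1\le k\le2n$, where $\kappa_k$ is non-decreasing. For $\lambda>0$ put $x_i=X_i/\lambda$, $t_i=\|x_i\|$ and
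$$\Theta_I=\Big|\Big(\prod_{i\in I}R_{x_i}\Big)\Phi\Big(\sum_{i\notin I}x_i\Big)\Big|.$$
Then $\bE[\Phi(S_n/\lambda)]\le\sum_{I\ne\emptyset}\bE[\Theta_I]$. Moreover, $\Theta_I\le\prod_{i\in I}2w(\kappa_{2|I|}t_i)$ for $I\neq\emptyset$, and
\begin{equation}
\sum_{|I|=k}\bE[\Theta_I]\le\Big(\frac{2e}{k}\sum_{i=1}^n\hE[w(\kappa_{2k}t_i)]\Big)^k,\quad1\le k\le n.\label{L2}
\end{equation}

\head{Proof.}All the operators commute, and $\prod_i(\mathrm{Id}+D_{x_i})=\prod_i(T_{x_i}+R_{x_i})$. Apply both sides to $\Phi$ at $0$. The left side has $\bE$-mean zero by Lemma 3.1. Expanding the right side gives the first assertion. For the second, use the last expression in \eqref{L1} when $\kappa_{2|I|}t_i\le1$, and the preceding one otherwise. Finally, \eqref{L2} follows from extended independence and $k!\ge(k/e)^k$. $\Box$

\medskip
We next need two facts about polynomials. A finite set $J$ of positive integers is called {\it non-separating} for $B$ if no polynomial $\sum_{k\in J}P_k$ on $B$ is separating. On the algebraic tensor power $B^{\otimes k}$, the projective norm $\|\cdot\|_\pi$ is the infimum of $\sum_j\prod_i\|y_{ij}\|$ over all finite representations $\sum_jy_{1j}\otimes\cdots\otimes y_{kj}$. Its dual consists of the bounded $k$-linear forms. Part (ii) below is a variant of the obstruction found by Kurzweil (1954).

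\head{Lemma 3.3.}(i) If $J$ is non-separating for $B$ and $\eps>0$, then there is a classical simple random vector $M$ with $\|M\|=1$ and $\|EM^{\otimes k}\|_\pi<\eps$ for all $k\in J$.

\noindent(ii) If $2\le q<\infty$ and $J$ contains no integer multiple of $q$, then $J$ is non-separating for $\ell_q$. Every $J$ is non-separating for $c_0$.

\head{Proof.}(i) Otherwise the convex hull of $\{(x^{\otimes k})_{k\in J}:\|x\|=1\}$ misses a ball around $0$. The Hahn-Banach theorem gives a continuous linear functional which is at least $1$ on this set. This functional defines a separating polynomial with degrees in $J$.

(ii) Put $q=\infty$ in the case of $c_0$. Let $(e_j)$ be the unit vectors, and define $TP(x)=\lim_jP(x+e_j)$ along a free ultrafilter. The operator $T-\mathrm{Id}$ lowers the degree of a polynomial. Hence $\pi_k(N)=(T^NP_k)(0)$ is a polynomial in $N$, and $\pi_k(0)=0$. Since $\pi_k(N)$ is an iterated limit of $P_k(e_{j_1}+\cdots+e_{j_N})$ over distinct indices, $\pi_k(N)=O(N^{k/q})$. As $k/q$ is not a positive integer, it follows that $N^{-k/q}\pi_k(N)\to0$. But $\sum_{k\in J}N^{-k/q}\pi_k(N)$ is an iterated limit of values of $\sum_{k\in J}P_k$ on the unit sphere. So this polynomial is not separating. $\Box$

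\medskip
Recall that $B$ has cotype $q\ge2$ if $(\sum\|x_i\|^q)^{1/q}\le C(E\|\sum\epsilon_ix_i\|^2)^{1/2}$ for all finite families $(x_i)$. Let $q_B\in[2,\infty]$ be the infimum of such $q$. Maurey and Pisier (1976) proved that if $B$ is infinite-dimensional, then $\ell_{q_B}$ (or $c_0$ if $q_B=\infty$) is finitely representable in $B$. This means that its finite-dimensional subspaces embed in $B$ with distortion arbitrarily close to $1$.

The link between cotype and degree in the next lemma is essentially due to Deville (1989). We give a proof because we need the last assertion.

\head{Lemma 3.4.}Let $d=d(B)<\infty$. Then $d$ is even and $d=q_B$. Moreover, there are $j$-homogeneous polynomials $P_j$, $j=2,4,\ldots,d$, with the following property. Every point in the closure $\Sigma$ of $\{(P_2(x),P_4(x),\ldots,P_d(x)):\|x\|=1\}$ is non-zero, and its first non-zero coordinate is positive.

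\head{Proof.}In finite dimensions, take a positive definite quadratic form. Let $B$ be infinite-dimensional, and let $P=\sum_{k=1}^d\tilde P_k$ be separating.

Suppose that $q_B>d$. Apply Lemma 3.3 in $\ell_{q_B}$ or $c_0$ with $J=\{1,\ldots,d\}$. Some finite-dimensional subspace contains the values of $M$ and the vectors in nearly optimal representations of the tensors $EM^{\otimes k}$. Embed it in $B$ with distortion $1+\eps$. The image $M'$ satisfies both $EP(M')=O(\eps)$ and $P(M')\ge1-O(\eps)$, which is impossible for small $\eps$. Thus $q_B\le d$.

Let $d_0$ be the largest even integer not exceeding $q_B$, and fix $q\in(q_B,d_0+2)$. Let $m>q$ be a multiple of $2\,d!$. Then $Q=\sum_k(d\tilde P_k)^{m/k}$ is $m$-homogeneous and $Q(x)\ge\|x\|^m$. For finite sums $W=\sum\epsilon_ix_i$, cotype $q$ gives
$$EQ(W)-\sum\|x_i\|^q\ge E\|W\|^m-C(E\|W\|^m)^{q/m}.$$
So the left side has a finite infimum, and a minimizing sequence $W_\nu$ has bounded $m$-th moments. Appending one more vector $x$ to the family shows that
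$$\psi_\nu(x):=\tfrac12EQ(W_\nu+x)+\tfrac12EQ(W_\nu-x)-EQ(W_\nu)\ge\|x\|^q-o(1).$$
The multilinear forms of $\psi_\nu$ are uniformly bounded. A limit along a free ultrafilter gives an even polynomial $P_2+P_4+\cdots+P_m\ge\|\cdot\|^q$. Define $\Sigma$ using the parts of degree at most $d_0$. Then
$$\sum_{j\le d_0}v_jt^j\ge t^q-Ct^{d_0+2}\quad\text{for }v\in\Sigma,\ 0<t\le1.$$
The right side is positive for all small $t$. This gives the asserted property of $\Sigma$, and also a separating polynomial of degree at most $d_0$. Hence $d\le d_0\le q_B\le d$. $\Box$

\medskip
We now construct the test functions. The next lemma is the classical estimate for a canonical product (see Levin, 1996), with the uniformity that we need.

\head{Lemma 3.5.}For $1/2<\beta<1$, put
$$F_\beta(\zeta)=\prod_{k\ge2}(1-\zeta k^{-1/\beta}),\qquad h_\beta(\theta)=\frac{\pi\cos(\beta(\pi-|\theta|))}{\sin\pi\beta}.$$
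Then $\log|F_\beta(te^{i\theta})|\le C_\beta+h_\beta(\theta)t^\beta$ for $t\ge0$ and $|\theta|\le\pi$, where $C_\beta$ is bounded for $1/2<\beta\le3/4$.

\head{Proof.}The case $t\le2$ is clear. Let $t>2$ and $f(u)=\log|1-te^{i\theta}u^{-1/\beta}|$. The formula $\int_0^\infty\log(1+au^{-1/\beta})du=\pi a^\beta/\sin\pi\beta$, continued analytically in $a$ and up to the cut, gives $\int_0^\infty f=h_\beta(\theta)t^\beta$.

The function $f$ is non-increasing up to some point $u_*\le\infty$ and non-decreasing after it. With $N=\lfloor u_*\rfloor$, we get
$$\sum_{k\ge1}f(k)\le\int_0^\infty f-\int_N^{N+1}f,$$
where the last term is absent if $u_*=\infty$. Since $f(u)\ge\log|1-t^\beta/u|$, we have $-f(u)\le\log(1+t^\beta/|u-t^\beta|)$. Hence $-\int_N^{N+1}f\le\log t+C$. It remains to subtract $f(1)\ge\log(t/2)$. $\Box$

\medskip
Polynomials extend to complex vectors $z=x+iy$ with $x,y\in B$, and we put $|z|=\|x\|+\|y\|$. If $\Phi$ is an entire function of finitely many polynomials, then Cauchy's estimate on a polydisc of radius $Y/k$ gives
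\begin{equation}
\|D^k\Phi\|_\infty\le(k/Y)^k\sup\{|\Phi(x+iy)|:x\in B,\ \|y\|\le Y\}.\label{L3}
\end{equation}

\head{Lemma 3.6.}Let $1<r\le2$ and $d(B)<2r'$. There is a smooth $\Phi\ge0$ on $B$ with $\Phi(0)=0$, $\Phi(x)\ge1$ for $\|x\|\ge1$, and $\|D^k\Phi\|_\infty\le(Ck^{1/r})^k$ for all $k\ge1$.

\head{Proof.}Put $\rho=r'$ and $d=d(B)$, and take $P_j$ and $\Sigma$ from Lemma 3.4. For $j=2,4,\ldots,d$ we have $\rho/j>1/2$. So with $N_j=\lceil\rho/j\rceil$, the number $\beta_j=\rho/(jN_j)$ lies in $(1/2,1]$. Put $G_j(\zeta)=F_{\beta_j}(\zeta^{N_j})$, where $F_1(\zeta)=e^{-\zeta}$. By Lemma 3.5, $\log|G_j|\le C+u_j$, where $u_j$ is continuous on $\mathbb C$ and positively homogeneous of degree $\rho/j$. Also $u_j(1)<0$, because $h_\beta(0)=\pi\cot\pi\beta<0$.

Let $\Sigma_j=\{v\in\Sigma:v_i=0\text{ for }i<j\}$. We choose $b_d,b_{d-2},\ldots,b_2>0$ successively so that $U_j(v)=\sum_{i\ge j}b_iu_i(v_i)$ is negative on $\Sigma_j$. Take $b_d=1$. Suppose that $U_{j+2}<0$ on $\Sigma_{j+2}$. We have $v_j\ge0$ on $\Sigma_j$, and $v_j$ is bounded away from zero on the compact set $\{v\in\Sigma_j:U_{j+2}(v)\ge0\}$. So any large $b_j$ works.

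Define
$$\varphi(z)=\prod_jG_j\big(b_j^{j/\rho}P_j(z)\big),\qquad U(z)=\sum_jb_ju_j(P_j(z)).$$
Then $\varphi(0)=1$, $\varphi$ is real on $B$, and $\log|\varphi|\le C+U$. The function $U$ is positively homogeneous of degree $\rho$, uniformly continuous on bounded sets, and at most $-c$ on the real unit sphere. Hence there is $\delta>0$ such that $U(x+iy)\le0$ when $\|y\|\le\delta\|x\|$. Otherwise $U(x+iy)\le C\|y\|^\rho$. Thus
$$|\varphi(x+iy)|\le Ce^{C\|y\|^\rho},\qquad|\varphi(x)|\le Ce^{-c\|x\|^\rho}.$$
Take $\Phi(z)=4(1-\varphi(Az))^2$ with $A$ large, and apply \eqref{L3} with $Y=k^{1/\rho}$. $\Box$

\medskip
At and beyond the critical exponent, the test function must depend on $n$. Put $\tau(x)=\min(\|x\|,1)$.

\head{Lemma 3.7.}Let $Q$ be a homogeneous separating polynomial of degree $d=2l\ge4$. Let $l'\le r\le2$, let $m$ be a positive multiple of $d$, and let $n\ge8$. Put
$$s=n^{1/l'}\ \text{ if }r>l',\qquad s=(n\log n)^{1/l'}\ \text{ if }r=l'.$$
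There is a smooth $\Phi\ge c\tau^m$ with $D^k\Phi(0)=0$ for $0\le k<m$ and
\begin{equation}
\|D^k\Phi\|_\infty\le(Ck)^k\quad(k\ge1),\qquad\|D^k\Phi\|_\infty\le\big(Cs(k/n)^{1/r}\big)^k\quad(1\le k\le2n).\label{L4}
\end{equation}
The constants do not depend on $n$.

\head{Proof.}As in Ingham (1934), consider the even entire function $\Pi(\zeta)=\prod_{j\ge1}\mathrm{sinc}(\zeta j^{-l'})$, where $\mathrm{sinc}\,\zeta=\zeta^{-1}\sin\zeta$. From $|\mathrm{sinc}\,\zeta|\le e^{|\mathrm{Im}\,\zeta|}\min(1,|\zeta|^{-1})$ we get
$$\log|\Pi(\zeta)|\le1+C|\mathrm{Im}\,\zeta|-c|\zeta|^{1/l'}.$$
For $0<\eps\le1/2$ and $0<\delta\le1$, put $\beta=(1+\eps)/2$ and
$$\varphi(z)=\Pi\big(\sqrt{Q(z)}\big)\,F_\beta\big(\delta^{1/\beta}Q(z)\big),\qquad\Phi=(1-\varphi)^{m/d}.$$
Since $\varphi$ is an entire function of $Q$ and $\varphi(0)=1$, $\Phi$ vanishes to order $m$ at $0$.

On the positive axis $|F_\beta|\le C$, and on $[0,1]$ we have $|F_\beta|\le1$. Fix a small $\delta_0$ and let $\delta\le\delta_0$. For $x\in B$ we then have $|\varphi(x)|\le|\mathrm{sinc}\sqrt{Q(x)}|$ if $Q(x)\le1/\delta_0$, and $|\varphi(x)|\le C\sqrt{\delta_0}\le1/2$ otherwise. Hence $\Phi\ge c\tau^m$.

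If $\|y\|/|z|$ is below a fixed small constant, then $|Q(z)|\asymp|z|^d$ and $|\arg Q(z)|\le C\|y\|/|z|$. Also $h_\beta(\theta)\le C|\theta|-c\eps$. Therefore, uniformly in $\eps$ and $\delta$,
\begin{equation}
\log|\varphi(z)|\le C+|z|^{l-1}(C\|y\|-c)+\delta|z|^{l-1+l\eps}(C\|y\|-c\eps|z|).\label{L5}
\end{equation}
For the remaining $z$, \eqref{L5} follows from $|Q(z)|\le C|z|^d$ after enlarging $C$.

If $\|y\|\le1$, the last term of \eqref{L5} is positive only when $|z|\le C/\eps$, and then $|z|^{l\eps}\le C$. So $|\varphi|\le C$ on a strip $\|y\|\le c$ of fixed width, and \eqref{L3} gives the first bound in \eqref{L4}.

For the second bound, put $\rho=r'\le l$ and $Y_k=k^{1/\rho}n^{1/r}/s$. By \eqref{L3}, it suffices to choose $\eps$ and $\delta$ so that $\log|\varphi(z)|\le Ck$ whenever $\|y\|\le Y_k$ and $1\le k\le2n$.

\textbf{Case 1.} $\rho<l$. Fix $\eps$ so small that $(l+l\eps)/(1+l\eps)\ge\rho$, and take $\delta=\delta_0n^{-\eps}$. Put $\xi=n^{-1/l}|z|$ and $\eta=n^{-1/l}\|y\|$. Then $\eta\le(k/n)^{1/\rho}\le2$. By \eqref{L5} and Young's inequality,
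\begin{align*}
\log|\varphi(z)|&\le C+n\big(C\eta\xi^{l-1}+C\eta\xi^{l-1+l\eps}-c\xi^{l+l\eps}\big)\\
&\le C+Cn\big(\eta^{(l+l\eps)/(1+l\eps)}+\eta^{l+l\eps}\big)\le C+Cn\eta^\rho\le Ck.
\end{align*}

\textbf{Case 2.} $\rho=l$. Take $\eps=1/\log n$ and $\delta=\delta_0$, so that $Y_k=\eps(k/\eps)^{1/l}$. We may assume $|z|\ge1$. Then \eqref{L5} gives
$$\log|\varphi(z)|\le C+|z|^{l-1+l\eps}(C\|y\|-c\eps|z|).$$
The last term is positive only if $|z|\le C(k/\eps)^{1/l}$. In that case $|z|^{l\eps}\le(Cn\log n)^\eps\le C$, and the term is at most $C(k/\eps)^{1-1/l}Y_k=Ck$. $\Box$

\medskip
The last three lemmas give the lower bounds. The first one builds extended independent vectors from scalar variables which satisfy only some of the moment identities of Lemma 3.1.

\head{Lemma 3.8.}Let $p>1$, $\mu>0$, and let $J\subset\{1,\ldots,n\}$ be non-separating for $B$, with $2\in J$. Let $a_1,\ldots,a_n$ be classical simple real random variables such that, for all non-empty $I$,
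$$E\prod_{i\in I}|a_i|^p\le\mu^{|I|},\qquad\text{and}\qquad E\prod_{i\in I}a_i=0\ \text{ if }|I|\notin J.$$
Then $E|\sum_ia_i|^p\le8n\mu\,\Gamma_p^0(B,n)$.

\head{Proof.}In this proof, the constants in $O(\cdot)$ may depend on $n$, $p$, $\mu$ and $(a_i)$, but not on $\eps$.

Take $M$ from Lemma 3.3, independent of $(a_i)$, and put $Z_i=a_iM$. For every non-empty $I$, the tensor $E\bigotimes_{i\in I}Z_i$ has projective norm $O(\eps)$. Write
$$-E\bigotimes_{i\in I}Z_i=\sum_jc_{I,j}\bigotimes_{i\in I}y_i^{I,j},$$
with unit vectors $y_i^{I,j}$, coefficients $c_{I,j}\ge0$, and $\delta:=\sum_{I,j}c_{I,j}=O(\eps)$. Let $\nu_{I,j}$ be the law of the $n$-tuple with entries $\epsilon_iy_i^{I,j}$ for $i\in I$ and $0$ for $i\notin I$, where the signs are conditioned on $\prod_{i\in I}\epsilon_i=1$. Under $\nu_{I,j}$, the mean tensor product over a non-empty index set is $\bigotimes_{i\in I}y_i^{I,j}$ if that set is $I$, and zero otherwise.

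Let $(Y_1,\ldots,Y_n)$ have the law $(\mathrm{Law}(Z)+\sum c_{I,j}\nu_{I,j})/(1+\delta)$. Then $\|Y_i\|=O(1)$. For small $\eps$ and all non-empty $I$,
\begin{equation}
E\bigotimes_{i\in I}Y_i=0,\qquad E\prod_{i\in I}\|Y_i\|^p\le(2\mu)^{|I|},\qquad E\Big\|\sum_iY_i\Big\|^p\ge\frac12E\Big|\sum_ia_i\Big|^p.\label{L6}
\end{equation}
Since $2\in J$, we have $E(x^*(M))^2\le\eps\|x^*\|^2$. Hence
\begin{equation}
E|x^*(Y_i)|=O(\sqrt\eps)\|x^*\|\quad\text{for all }x^*\in B^*.\label{L7}
\end{equation}

Let $F$ be the span of the values of the $Y_i$. Choose a finite symmetric set $D\subset F$ containing these values, the origin, and a $\frac12$-net of the unit sphere of $F$. Let $\mathcal P$ be the set of laws on $D$ with mean zero and $p$-th moment at most $4\mu$, and put $\mathcal Ef=\max_{\nu\in\mathcal P}\int f\,d\nu$. We claim that, for small $\eps$,
\begin{equation}
E\prod_{i=1}^nf_i(Y_i)\le\prod_{i=1}^n\mathcal Ef_i\quad\text{for all }f_i:D\to[0,\infty).\label{L8}
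\end{equation}

By continuity and homogeneity we may assume $\mathcal Ef_i=1$. Linear programming duality gives $\alpha_i\in\R$, $b_i\ge0$ and $x_i^*\in F^*$ with
$$0\le f_i(x)\le\alpha_i+b_i\|x\|^p+x_i^*(x)\ \text{ on }D,\qquad\alpha_i+4\mu b_i=1.$$
Evaluation at $0$ gives $\alpha_i\ge0$. Evaluation on the net gives $\|x_i^*\|\le2(\alpha_i+b_i)=O(1)$. Extend $x_i^*$ to $B$ with the same norm, put $b=\max_ib_i$, and expand
$$E\prod_i\big(\alpha_i+b_i\|Y_i\|^p+x_i^*(Y_i)\big).$$
By \eqref{L6}, the terms with no linear factor add up to at most $\prod_i(1-2\mu b_i)\le1-2\mu b$, and the terms with a linear factor but no factor $b_i\|Y_i\|^p$ vanish. By \eqref{L7}, the other terms add up to $O(b\sqrt\eps)$. This proves \eqref{L8}.

Let $\Omega=D^n$, let $\mathcal H$ consist of all real functions on $\Omega$, and let $X_i$ be the coordinates. Define
$$\hE[\xi]=\max\Big\{E\xi(Y_1,\ldots,Y_n),\ \max_{\nu_1,\ldots,\nu_n\in\mathcal P}\int\xi\,d(\nu_1\otimes\cdots\otimes\nu_n)\Big\}.$$
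By \eqref{L8}, $\hE[\prod_if_i(X_i)]=\prod_i\mathcal Ef_i$ for non-negative $f_i$. In particular $\hE[f(X_i)]=\mathcal Ef$ for every $f$. So the $X_i$ are extended independent, identically distributed and centered, with $\hE[\|X_i\|^p]\le4\mu$. The last inequality in \eqref{L6} completes the proof. $\Box$

\head{Remark 3.1.}The same construction shows why no dominating constant $K>1$ is allowed in Definition 1.2. If $B$ is infinite-dimensional and $\eta>0$, Dvoretzky's theorem gives a simple symmetric unit vector $M$ with $E|x^*(M)|\le\eta\|x^*\|$ for all $x^*$. Take all $Y_i=M$, choose $D$ in the unit ball, and drop the moment constraint from $\mathcal P$. Then $b_i=0$ and $\|x_i^*\|\le2$, so \eqref{L8} holds up to the factor $1+3^n\eta$. Yet $\|X_i\|\le1$ and $\hE[\|S_n\|]=n$.

\head{Lemma 3.9.}Let $p>1$, $4\le d=d(B)<\infty$ and $n\ge d$. Put $L=16e\,\Gamma_p^0(B,n)$ and $b=n^{1/p'}/2$. There is a real polynomial $g$ in $z^d$ with $g(0)=2L$ such that, for real $x,y$ with $|x|\le b$,
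\begin{equation}
g(x)\ge|x|^p,\qquad|g(x+iy)|\le CL(1+|x|)^p\exp(C|y|^{p'}).\label{L9}
\end{equation}

\head{Proof.}By Lemma 3.4 and the Maurey-Pisier theorem, $\ell_d$ is finitely representable in $B$. Hence $\Gamma_p^0(\ell_d,n)\le\Gamma_p^0(B,n)$. By Lemma 3.3, Lemma 3.8 applies in $\ell_d$ with $J=\{k\le n:d\nmid k\}$.

Let $\sigma_k$ be the elementary symmetric polynomials on $\R^n$, and put
$$\mathbf v(a)=(\sigma_k(a))_{1\le k\le n,\ d\mid k},\qquad\mathcal D=\Big\{a\in\R^n:\sum_{i\ge2}|a_i|^p\le1\Big\}.$$
Let $a$ be a classical simple random vector in $\mathcal D$ with $E\mathbf v(a)=0$. Keep it with probability $(1+E|a_1|^p)^{-1}$, replace it by $0$ otherwise, and permute the coordinates at random. Call the result $\tilde a$. On $\mathcal D$ we have $\sigma_k(|a_1|^p,\ldots,|a_n|^p)\le(1+k|a_1|^p)/k!$. So for $|I|=k$,
$$E\prod_{i\in I}|\tilde a_i|^p\le k\,\frac{(n-k)!}{n!}\le\Big(\frac{2e}n\Big)^k.$$
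Also $E\prod_{i\in I}\tilde a_i=0$ if $d\mid k$. Lemma 3.8 gives $E|\sigma_1(\tilde a)|^p\le L$. This means that $Ef(a)\le0$, where
$$f(a)=|\sigma_1(a)|^p-L(1+|a_1|^p).$$

The origin is interior to the convex hull of $\mathbf v(\mathcal D)$. Indeed, a multi-affine function which is non-negative on a small centered cube and zero at the center must vanish at all vertices, and hence identically. On this convex hull, consider the concave function $v\mapsto\sup\{Ef(a):E\mathbf v(a)=v\}$, with the supremum over simple $a$ in $\mathcal D$. It is at most $0$ at the origin, so it is finite and has a supergradient $\mathbf c$ there. Thus $f\le\langle\mathbf c,\mathbf v\rangle$ on $\mathcal D$. The symmetric multi-affine function $G=2L+\langle\mathbf c,\mathbf v\rangle$ therefore satisfies
\begin{equation}
G(a)\ge|\sigma_1(a)|^p+L(1-|a_1|^p),\quad a\in\mathcal D.\label{L10}
\end{equation}

Put $g(z)=G(z/n,\ldots,z/n)$. This is a polynomial in $z^d$ of degree at most $n$, and $g(0)=2L$. For $|x|\le b$, the point $\bar a=(x/n,\ldots,x/n)$ has $\ell_p$ norm at most $1/2$. So \eqref{L10} gives $g(x)\ge|x|^p$.

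Let $1\le k\le n$ and $h=k^{-1/p}/2$. By \eqref{L10}, the random variable $G(\bar a+h\sum_{i\le k}\epsilon_ie_i)$ is non-negative. Its mean is $g(x)$, and its product with $\epsilon_1\cdots\epsilon_k$ has mean $h^k\partial_1\cdots\partial_kG(\bar a)$. Since $g^{(k)}(x)=\frac{n!}{(n-k)!\,n^k}\partial_1\cdots\partial_kG(\bar a)$, we get
\begin{equation}
|g^{(k)}(x)|\le2^kk^{k/p}g(x),\quad k\ge1.\label{L11}
\end{equation}

For $0<x\le b$, apply \eqref{L10} at $\bar a-xe_1$. This gives $g(x)-xg'(x)\ge-Lx^p$, that is, $(g(x)/x)'\le Lx^{p-2}$. By \eqref{L11} with $k=1$, $g\le2e^2L$ on $[0,\min(1,b)]$. Integrating and using that $g$ is even, we obtain $g(x)\le CL(1+|x|)^p$ on $[-b,b]$. Finally, Taylor's formula, \eqref{L11} and the inequality $(u/k)^k\le e^u$ give
$$|g(x+iy)|\le g(x)\Big(1+\sum_{k\ge1}(2e|y|)^kk^{-k/p'}\Big)\le2g(x)\exp\big((4e|y|)^{p'}\big).\quad\Box$$

\head{Lemma 3.10.}If $4\le d=d(B)<\infty$ and $p_d\le p\le d/2$, then $\Gamma_p^0(B,n)\ge c\gamma_{p,d}(n)$ for all large $n$.

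\head{Proof.}Put $l=d/2$ and $\rho=p'$. Then $p_d=l'$ and $\rho\le l$. Take $g$, $L$, $b$ from Lemma 3.9, put $R=b^l$, and write $g(z)=H(z^l)$ with an even polynomial $H$. On the upper half of the disc $|\zeta|\le R$, consider the subharmonic function
$$U(\zeta)=\log\frac{|H(\zeta)|}{CL|\zeta+i|^{p/l}}.$$
If $C$ is large, then \eqref{L9} and the evenness of $H$ give
\begin{equation}
U\le0\ \text{ on }[-R,R],\qquad U(te^{i\theta})\le C_0t^{\rho/l}\theta^\rho\ \text{ for }0\le\theta\le\pi.\label{L12}
\end{equation}

We use the standard harmonic measure estimate for a circular sector with vertex $0$, radius $R'$ and opening $\alpha\le\pi$. If a subharmonic function $W$ is at most $0$ on the two sides and at most $N\ge0$ on the arc, then
\begin{equation}
W(\zeta)\le2N(|\zeta|/R')^{\pi/\alpha}.\label{L13}
\end{equation}
We claim that $U\le C$ for $|\zeta|\le\Lambda$, where $\Lambda=R^{1-\rho/l}$ if $\rho<l$, and $\Lambda=(\log R)^{l-1}$ if $\rho=l$. For $\rho<l$, this follows from \eqref{L12} and \eqref{L13} with $\alpha=\pi$.

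Let $\rho=l$. Choose $A$ with $2^le^{-A/(2\pi)}\le1/2$, and put
$$C_1=\pi^lC_0,\qquad\theta_j=2^{-j},\qquad R_j=Re^{-A(2^j-1)}.$$
We show by induction that
\begin{equation}
U(\zeta)\le C_1\theta_j^{l-1}|\zeta|\quad\text{for }|\zeta|\le R_j.\label{L14}
\end{equation}
For $j=0$ this follows from \eqref{L12}. For $j\ge1$, the function $W=U-2C_0\theta_j^{l-1}\mathrm{Im}\,\zeta$ is non-positive on the real diameter and on the ray $\arg\zeta=\theta_j$. This ray splits the half-disc of radius $R_{j-1}$ into two sectors, each with $\pi/\alpha\ge1+\theta_j/\pi$. By \eqref{L13} and the induction hypothesis, for $|\zeta|\le R_j$,
$$W(\zeta)\le2C_1\theta_{j-1}^{l-1}|\zeta|(R_j/R_{j-1})^{\theta_j/\pi}\le\tfrac12C_1\theta_j^{l-1}|\zeta|.$$
Since $2C_0\le C_1/2$, \eqref{L14} follows. Taking the largest $j$ with $A2^j\le\frac12\log R$, we get $U(\zeta)\le C(\log R)^{1-l}|\zeta|$ for $|\zeta|\le\sqrt R$. This proves the claim for large $n$.

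As $H$ is even, the claim gives $|H|\le CL\Lambda^{p/l}$ on the whole disc $|\zeta|\le\Lambda$. By the Schwarz lemma,
$$|H(\zeta)-2L|\le CL\Lambda^{p/l}|\zeta/\Lambda|^2$$
on this disc. At $\zeta=\Lambda^{1-p/d}$ we obtain $H(\zeta)\le CL$, while $H(\zeta)\ge\zeta^{p/l}$ by \eqref{L9}. Hence $L\ge c(\Lambda^{p/l})^{1-p/d}$. Finally, $\Lambda^{p/l}\asymp n^{p/p_d-1}$ if $p>p_d$, and $\Lambda^{p/l}\asymp\log n$ if $p=p_d$. $\Box$

\section{The proofs of the main results}

In the upper bounds, we use the Hahn-Banach theorem to choose a linear $\bE\le\hE$ with $\bE[\|S_n\|^p]=\hE[\|S_n\|^p]$. Let $\Psi\ge0$ be a Lipschitz function with $\Psi(x)\ge1$ for $\|x\|\ge1$, and let $\lambda_j=2^j\lambda_0$ with $\lambda_0>0$. Then
\begin{equation}
\bE[\|S_n\|^p]\le\bE[\min(\|S_n\|,\lambda_0)^p]+2^p\sum_{j\ge0}\lambda_j^p\,\bE[\Psi(S_n/\lambda_j)].\label{P1}
\end{equation}
Indeed, the corresponding pointwise inequality holds with the sum over $j\le N$ and an extra term $\|S_n\|^{p+1}/\lambda_N$. The mean of this term tends to zero.

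\head{Proof of Theorem 2.1.}Suppose first that $d=d(B)\ge2p'$. If $d=\infty$, apply Lemma 3.8 with $J=\{1,\ldots,n\}$, $a_i=1$ and $\mu=1$. This gives
\begin{equation}
\Gamma_p^0(B,n)\ge n^{p-1}/8.\label{P2}
\end{equation}
If $d<\infty$, then $d\ge4$ and $p_d\le p\le2\le d/2$. So $\Gamma_p^0(B,n)\to\infty$ by Lemma 3.10.

Now suppose that $d<2p'$. If $p=2$, then $d=2$ by Lemma 3.4. The even part of a separating polynomial of degree $2$ is a quadratic form $Q\asymp\|\cdot\|^2$. Such a form exists exactly when $B$ is isomorphic to a Hilbert space. By Lemma 3.1, $\bE[Q(S_n)]=\sum_i\bE[Q(X_i)]$, which proves the inequality.

For $p<2$ we prove slightly more. Let $p\le r<2$ with $d<2r'$, let $\lambda_0>0$, and put
$$N=\sum_{i=1}^n\hE\big[\|X_i\|^p\min(1,\|X_i\|/\lambda_0)^{r-p}\big].$$
We claim that, for a small constant $c_0>0$,
\begin{equation}
N\le c_0\lambda_0^p\quad\Longrightarrow\quad\hE[\|S_n\|^p]\le C\lambda_0^p.\label{P3}
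\end{equation}

Apply Lemma 3.2 to the function $\Phi$ of Lemma 3.6, with $\kappa_k=Ck^{1/r}\ge1$ and $\lambda=\lambda_j$. For $\kappa\ge1$ we have $w(\kappa t)\le\kappa^rt^p\min(1,t)^{r-p}$. So the right side of \eqref{L2} is at most $(CN\lambda_j^{-p})^k$. We use this for $k\ge2$, and keep the linear functional $\bE$ in the terms with $k=1$. For small $c_0$, this gives
$$\bE[\Phi(S_n/\lambda_j)]\le C\sum_{i=1}^n\bE[w(\|X_i\|/\lambda_j)]+CN^2\lambda_j^{-2p}.$$
Since $1<p<2$,
$$\sum_{j\ge0}\lambda_j^pw(a/\lambda_j)\le Ca^p\min(1,a/\lambda_0)^{2-p}\quad\text{for }a\ge0.$$
Hence \eqref{P1} with $\Psi=\Phi$ gives $\hE[\|S_n\|^p]\le\lambda_0^p+CN+CN^2\lambda_0^{-p}$. This proves \eqref{P3}.

For $r=p$ we have $N=\sum_i\hE[\|X_i\|^p]$. Letting $\lambda_0^p\downarrow N/c_0$ completes the proof. $\Box$

\head{Proof of Theorem 2.2.}Part (iii) is \eqref{P2}. For (ii), consider classical independent copies of a symmetric $\{-1,0,1\}$-valued variable, multiplied by a unit vector. Letting the probability of $0$ tend to $1$ gives $\Gamma_p^0(B,n)\ge1$. Taking this probability to be $0$ gives $\Gamma_p^0(B,n)\ge n^{p/2-1}$ for $p\ge2$. Together with Lemma 3.10, this proves (ii).

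We turn to (i). The degree $d=2l$ is necessarily even, and $p_d=l'$. By Theorem 2.1 and the trivial bound $n^{p-1}$, we may assume $p\ge l'$ and $n\ge8$. By homogeneity we may assume $\sum_i\hE[\|X_i\|^p]\le n$. Jensen's inequality then gives
\begin{equation}
\sum_i\hE[\|X_i\|^j]\le n\quad\text{for }1\le j\le p.\label{P4}
\end{equation}
Put $r=\min(p,2)$, and let $m$ be the least multiple of $d$ which exceeds $p$. Take $s$ and $\Phi$ from Lemma 3.7, and note that $s\ge n^{1/r}$.

Let $\lambda_0=As$ with a large constant $A$, and let $\lambda\ge\lambda_0$. We use the notation of Lemma 3.2, and put
$$y=S_n/\lambda,\qquad u=n\lambda^{-p},\qquad v=n\lambda^{-r}\le1,\qquad\omega(t)=\min(t,t^m).$$
The main estimate is
\begin{equation}
\bE[\tau(y)^m]\le C\Big(\sum_i\bE[\omega(t_i)]+uv+v^{m/r}\Big).\label{P5}
\end{equation}

\textbf{Step 1.} Terms with $|I|=k\ge m$. By \eqref{L4}, we may take $\kappa_k=C\min(k,s(k/n)^{1/r})$. Since $w(t)\le t^r$, \eqref{P4} shows that the quantity in parentheses in \eqref{L2} is at most $C\min(kv,(s/\lambda)^r)$. For large $A$ this is at most $\min(Ckv,1/2)$. Hence
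$$\sum_{|I|\ge m}\bE[\Theta_I]\le\sum_{k\ge m}(Ckv)^m2^{m-k}\le Cv^m\le Cv^{m/r}.$$

\textbf{Step 2.} Terms with $1\le|I|=k<m$. Put $\tau_i=\min(t_i,1)$, $V=\sum_i\tau_i^2$ and $\Delta=\min(1,\tau(y)+\sqrt V)$. Since $\Phi$ vanishes to order $m$ at $0$, \eqref{L4} gives $\|D^j\Phi(x)\|\le C\tau(x)^{(m-j)_+}$ for $1\le j\le2m$. We claim that
$$\Theta_I\le C\Delta^{(m-2k)_+}\prod_{i\in I}w(t_i).$$
If $t_i\le1$ for all $i\in I$, use the last expression in \eqref{L1}. It evaluates $D^{2k}\Phi$ at points within distance $k\sqrt V$ of $y$, which gives the claim. Otherwise $\Delta=1$, and the claim follows from Lemma 3.2.

Since $w(t_i)=\tau_i^2+(t_i-1)_+$, we obtain
\begin{equation}
\sum_{|I|=k}\Theta_I\le C\Delta^{(m-2k)_+}V^k+C\sum_{|I|=k}\sum_{i\in I}(t_i-1)_+\prod_{j\in I\setminus\{i\}}w(t_j).\label{P6}
\end{equation}
For $k=1$, the last sum is at most $\sum_i\omega(t_i)$. For $k\ge2$, its $\bE$-mean is at most $uv^{k-1}\le uv$, by extended independence and the bounds $(t-1)_+\le t^p$ and $w(t)\le t^r$. By Young's inequality, for any $\eta>0$ the first term on the right of \eqref{P6} is at most $\eta\tau(y)^m+C_\eta(V^{m/2}+V^m)$.

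\textbf{Step 3.} Moments of $V$. Let $N\in\{m/2,m\}$. Expand $V^N$ and group the terms according to the partition of the $N$ factors into blocks with equal indices. The partition with one block contributes at most $\sum_i\bE[\omega(t_i)]$.

By extended independence and \eqref{P4}, a partition with $h\ge2$ blocks of sizes $k_1,\ldots,k_h$ contributes at most
$$\prod_{j=1}^hn\lambda^{-\min(2k_j,p)}.$$
Each factor is at most $v\le1$. If some $2k_j\ge p$, the product is at most $uv$. Otherwise $p>2$ and $r=2$, and the product is at most $n^N\lambda^{-2N}\le v^{m/2}$.

Now combine the three steps with Lemma 3.2. Since $\Phi\ge c\tau^m$, the terms $\eta\bE[\tau(y)^m]$ can be absorbed on the left when $\eta$ is small. This proves \eqref{P5}.

\textbf{Step 4.} Summation over scales. As $\omega(t)\le t^p$, \eqref{P5} at $\lambda=\lambda_0$ gives
$$\bE[\min(\|S_n\|,\lambda_0)^m]\le C(ns^{m-p}+n^{m/r}).$$
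Since $1<p<m$, we have $\sum_j\lambda_j^p\omega(a/\lambda_j)\le Ca^p$. Using \eqref{P5} and $\lambda_0\ge n^{1/r}$, we get
$$\sum_{j\ge0}\lambda_j^p\bE[\tau(S_n/\lambda_j)^m]\le C\big(n+n^2\lambda_0^{-r}+n^{m/r}\lambda_0^{p-m}\big)\le Cn^{p/r}.$$
By \eqref{P1} with $\Psi=\tau^m$ and H\"older's inequality,
\begin{equation}
\Gamma_p(B,n)\le\frac Cn\big(ns^{m-p}+n^{m/r}\big)^{p/m}.\label{P7}
\end{equation}

Suppose that $l'\le p\le l$. Then $m=d$, and $ns^{d-p}\ge n^{d/r}$. For $p\le2$ this follows from $s\ge n^{1/p}$, and for $p>2$ it follows from $1+(d-p)/l'\ge l$. Hence \eqref{P7} gives $\Gamma_p(B,n)\le C(s^p/n)^{1-p/d}=C\gamma_{p,d}(n)$.

Suppose that $p>l$. Then $r=2$, and $1+(m-p)/l'<m/2$. Indeed, if $m=d$, the left side is less than $1+l/l'=l$. If $m\ge2d$, it is at most $1+d/l'=d-1$. Since $s\le(n\log n)^{1/l'}$, \eqref{P7} gives $\Gamma_p(B,n)\le Cn^{p/2-1}$. $\Box$

\head{Proof of Corollary 2.1.}The space $B$ contains $\ell_q$, whose cotype index is $\max(q,2)$. If $d(\ell_q)<\infty$, Lemma 3.4 shows that $d(\ell_q)=\max(q,2)$ is an even integer. Also, $d(\ell_q)=2$ only if $\ell_q$ is isomorphic to a Hilbert space, that is, only if $q=2$. So $d(B)=\infty$ unless $q$ is an even integer, and then Theorem 2.2(iii) applies.

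If $q$ is even, then $\|x\|^q$ is a homogeneous separating polynomial, and $d(B)=q$. For $q\ge4$, apply Theorem 2.2(i) and (ii). For $q=2$, use Theorem 2.1 when $p\le2$, and Theorem 2.2(i) with the polynomial $\|x\|^4$ when $p>2$. The matching lower bounds come from the classical examples in the proof of Theorem 2.2. $\Box$

\head{Proof of Theorem 2.3.}Suppose that $d(B)<2p'$, and choose $r\in(p,2)$ with $d(B)<2r'$. Fix $\eps>0$ and put $\lambda_0=\eps n^{1/p}$. For $t\ge0$ and $a>0$,
$$t^p\min(1,t/\lambda_0)^{r-p}\le2(t^p-a)_++(2a)^{r/p}\lambda_0^{p-r}.$$
Hence the quantity $N$ in \eqref{P3}, formed from the $n$-th row, is $o(n)$. So $\hE[\|\sum_iX_{ni}\|^p]\le C\eps^pn$ for large $n$. Since $\eps$ is arbitrary, the convergence follows.

Suppose that $d(B)\ge2p'$. By Theorem 2.1 and scaling, there are rows of simple, centered, extended independent and identically distributed vectors with
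$$\hE\Big[\Big\|\sum_{i=1}^nX_{ni}\Big\|^p\Big]=n,\qquad\hE[\|X_{n1}\|^p]\to0.$$
Each row is bounded, so this array satisfies the integrability condition of the theorem. It does not satisfy the conclusion. $\Box$

\begin{thebibliography}{99}

\bibitem{R1} Chatterji S.D., 1969. An $L^p$-convergence theorem. The Annals of Mathematical Statistics, 40, 1068-1070.

\bibitem{R2} Chen P.Y., Bai P., Sung S.H., 2014. The von Bahr-Esseen moment inequality for pairwise independent random variables and applications. Journal of Mathematical Analysis and Applications, 419, 1290-1302.

\bibitem{R3} Chen Z.J., Wu P.Y., Li B.M., 2013. A strong law of large numbers for non-additive probabilities. International Journal of Approximate Reasoning, 54, 365-377.

\bibitem{R4} Deville R., 1989. Geometrical implications of the existence of very smooth bump functions in Banach spaces. Israel Journal of Mathematics, 67, 1-22.

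\bibitem{R5} Gonzalo R., Jaramillo J.A., 1997. Separating polynomials on Banach spaces. Extracta Mathematicae, 12, 145-164.

\bibitem{R6} Gressman P.T., Pierce L.B., Roos J., Yung P.-L., 2024. A new type of superorthogonality. Proceedings of the American Mathematical Society, 152, 665-675.

\bibitem{R7} Gu W.Y., Zhang L.X., 2026. Invariance principle for long-memory linear processes under sublinear expectations. arXiv:2611.02610.

\bibitem{R8} Hoffmann-J{\o}rgensen J., Pisier G., 1976. The law of large numbers and the central limit theorem in Banach spaces. The Annals of Probability, 4, 587-599.

\bibitem{R9} Ingham A.E., 1934. A note on Fourier transforms. Journal of the London Mathematical Society, 9, 29-32.

\bibitem{R10} Kurzweil J., 1954. On approximation in real Banach spaces. Studia Mathematica, 14, 214-231.

\bibitem{R11} Levin B.Ya., 1996. Lectures on Entire Functions. American Mathematical Society, Providence.

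\bibitem{R12} Maurey B., Pisier G., 1976. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. Studia Mathematica, 58, 45-90.

\bibitem{R13} McLeish D.L., 1974. Dependent central limit theorems and invariance principles. The Annals of Probability, 2, 620-628.

\bibitem{R14} Peng S.G., 2010. Nonlinear expectations and stochastic calculus under uncertainty. arXiv:1002.4546.

\bibitem{R15} Pisier G., 1975. Martingales with values in uniformly convex spaces. Israel Journal of Mathematics, 20, 326-350.

\bibitem{R16} Pisier G., 2000. An inequality for $p$-orthogonal sums in non-commutative $L_p$. Illinois Journal of Mathematics, 44, 901-923.

\bibitem{R17} Shao Q.M., 2000. A comparison theorem on moment inequalities between negatively associated and independent random variables. Journal of Theoretical Probability, 13, 343-356.

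\bibitem{R18} von Bahr B., Esseen C.G., 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. The Annals of Mathematical Statistics, 36, 299-303.

\bibitem{R19} Wu Y., Wang X.J., 2023. The von Bahr-Esseen type inequality under sub-linear expectations and applications. arXiv:2312.08781.

\bibitem{R20} Zhang J., 2023. On type IV superorthogonality. arXiv:2312.01717.

\bibitem{R21} Zhang L.X., 2022. Strong limit theorems for extended independent random variables and extended negatively dependent random variables under sub-linear expectations. Acta Mathematica Scientia, 42B, 467-490.

\end{thebibliography}
\end{document}
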